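\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\err}{\tilde{\theta}}
\allowdisplaybreaks

\title{Sharp error bounds of constant gain least-mean-squares algorithms with time-varying design distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Clark bounded the mean-squared error of the constant gain least-mean-squares (LMS) algorithm when the design vectors have a fixed covariance and share a quadratic Lyapunov function. We remove both requirements. For independent design vectors whose distributions change arbitrarily, it suffices that the gain stay below the critical gain of each distribution taken alone, with a uniform margin. Exponential mean-square stability is then equivalent to persistent excitation. In dimension $m$, the admissible gain can grow by a factor of order $\sqrt m$. Our error bound scales with the square root of the condition number, where the earlier one is at least linear in it. Matching designs show that the square root is unavoidable and that, under a mild condition, the constants in our time-averaged bound are exact.
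\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onstant} gain least-mean-squares (LMS) algorithms are standard tools in adaptive filtering and tracking \cite{widrow}, where the statistics of the data often change during operation. For independent and identically distributed (IID) design vectors, the critical gain and the steady-state error can be computed from the second- and fourth-order moments \cite{feuer,naffouri,defossez}. Smaller gains allow an explicit bound on the error covariance that involves no condition number \cite{jain}. For such gains, recent work has also settled the convergence rate of the noise-free prediction error \cite{derezinski,schliserman}. Beyond the IID case, there is an exact spectral radius test for periodic statistics \cite{shlezinger}, and there are stability theorems for nonstationary or dependent data when the gain is sufficiently small \cite{guo,durmus}. Liu and Clark \cite{liu} obtained an error bound that does not need a small gain. They assume a fixed covariance matrix and a single matrix $P$ that satisfies a linear matrix inequality (LMI) at all times, and they leave time-varying covariances for future work.

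It has thus remained unclear which gains are safe under arbitrary changes of the design distribution, and how large the error can be at those gains. We answer both questions for independent design vectors. No common $P$ is needed: the usable range is that of the worst single distribution. Let $m$ be the dimension and $\kappa\ge m$ the ratio of the trace of the covariance to its smallest eigenvalue. At a fixed fraction of the critical gain $a^*$, the error is of order $a\sigma^2\sqrt{m\kappa}$, where $a$ is the gain and $\sigma^2$ the noise variance. The bound in \cite{liu} is never below $a\sigma^2\kappa/2$. For IID designs with covariance $R$ and $a^*\le1/\tr R$, we also find the largest possible steady-state error exactly. To our knowledge, these bounds and the designs attaining them are new.

Section~\ref{sec:bounds} states and proves the results. Section~\ref{sec:examples} compares them with \cite{liu} on three examples, and Section~\ref{sec:conclusion} lists what remains open.

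\section{Error Bounds of LMS}
\label{sec:bounds}

We study the measurements $z_k=h_k^T\theta^*+\epsilon_k$, with $h_k,\theta^*\in\mathbb{R}^m$, and the LMS recursion with gain $a>0$,
\begin{equation}
\hat\theta_k=\hat\theta_{k-1}-ah_k(h_k^T\hat\theta_{k-1}-z_k).
\end{equation}
The pairs $(h_k,\epsilon_k)$ are independent of each other and of $\hat\theta_0$, as is also needed in the proof in \cite{liu}. Their distributions may depend on $k$ in any way. We assume $\E\|\hat\theta_0\|^2<\infty$, $\E\|h_k\|^4<\infty$, and
\[
\E[\epsilon_k\mid h_k]=0,\qquad \E[\epsilon_k^2\mid h_k]\le\sigma^2 .
\]
The noise need not be Gaussian or independent of $h_k$. Write $\err_k=\hat\theta_k-\theta^*$ and $R_k=\E[h_kh_k^T]$.

Following \cite{defossez}, the \emph{critical gain} $a_k^*$ is the supremum of all $b$ such that $b\,\E(h_k^TXh_k)^2\le2\tr(R_kX^2)$ for every symmetric $X$. It is the stability limit for IID copies of $h_k$. Our hypothesis is that, for some $r\in(0,1)$,
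\begin{equation}
a\le r\,a_k^*\qquad\text{for all }k\ge1.
\label{eq:H}
\end{equation}

\begin{thm}
\label{thm:main}
Assume \eqref{eq:H}, and let $R_k\succeq\lambda I\succ0$ and $\tr R_k\le\tau$ for all $k$. Put $\kappa=\tau/\lambda$ and $q=1-2a\lambda(1-r)$. Then, for every $k\ge0$,
\begin{align}
\E\|\err_k\|^2\le{}&\sqrt m\,q^k\,\E\|\err_0\|^2\nonumber\\
&+\frac{a\sigma^2}{4(1-r)}\Big[(2-r)m+\gamma r\sqrt{m\kappa}\Big]
\label{eq:main}
\end{align}
with $\gamma=6$. If in addition
\begin{equation}
a\lambda_{\max}(R_k)\le\frac1{2-r}\qquad\text{for all }k,
\label{eq:reg}
\end{equation}
then \eqref{eq:main} holds with $\gamma=1$, and for every $n\ge1$,
\begin{align}
\frac1n\sum_{k=0}^{n-1}\E\|\err_k\|^2\le{}&\frac{\sqrt m\,\E\|\err_0\|^2}{n(1-q)}\nonumber\\
&+\frac{a\sigma^2}{4(1-r)}\Big[(2-r)m+r\Lambda_n\Big],
\label{eq:avg}
\end{align}
where $\Lambda_n^2=\big(\frac1n\sum_{k=1}^n\tr R_k\big)\big(\frac1n\sum_{k=1}^n\tr R_k^{-1}\big)$.
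\end{thm}

\begin{proof}
\emph{Step 1: second moments.} On symmetric matrices we use the inner product $\langle X,Y\rangle=\tr(XY)$ and its norm $\|X\|_F$. We also use the symmetric form $(X,Y)_k=\tr(R_kXY)$ and its seminorm $|X|_k$. Define
\begin{align*}
\cL_kX&=a(R_kX+XR_k),\\
\cM_kX&=a^2\E[(h_k^TXh_k)h_kh_k^T],\\
\cT_kX&=\E[(I-ah_kh_k^T)X(I-ah_kh_k^T)].
\end{align*}
These operators are self-adjoint, $\cT_k=1-\cL_k+\cM_k$, and $\langle X,\cL_kY\rangle=2a(X,Y)_k$. We write $\le$ for the order of self-adjoint operators as quadratic forms and $\preceq$ for the order of matrices. Hypothesis \eqref{eq:H} reads
\begin{equation}
0\le\cM_k\le r\cL_k .
\label{eq:sector}
\end{equation}

Let $\Sigma_k=\E[\err_k\err_k^T]$ and $s=a\sigma^2/2$. We have $\err_k=(I-ah_kh_k^T)\err_{k-1}+a\epsilon_kh_k$, and the cross terms in $\Sigma_k$ vanish because $\E[\epsilon_k\mid h_k]=0$. Hence
\begin{equation}
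\Sigma_k\preceq\cT_k\Sigma_{k-1}+s\cL_kI,
\label{eq:rec}
\end{equation}
with equality if $\E[\epsilon_k^2\mid h_k]=\sigma^2$. Take any $C_0\succeq0$ and set
\begin{equation}
C_k=\cT_kC_{k-1}+\cL_kI,\qquad \Phi_{k,j}=\cT_k\cdots\cT_{j+1}.
\label{eq:C}
\end{equation}
Each $\cT_k$ preserves $\preceq$, so $\Sigma_k\preceq\Phi_{k,0}\Sigma_0+sC_k$ by induction. Since $\tr X\le\sqrt m\|X\|_F$ and $\|\Sigma_0\|_F\le\tr\Sigma_0$,
\begin{equation}
\E\|\err_k\|^2\le\sqrt m\,\|\Phi_{k,0}\|\,\E\|\err_0\|^2+s\tr C_k,
\label{eq:split}
\end{equation}
where the operator norm is the one induced by $\|\cdot\|_F$.

\emph{Step 2: the spectrum of $\cT_k$.} Let $\alpha=a\|h_k\|^2$. Testing \eqref{eq:sector} on $X=I$ gives $(\E\alpha)^2\le\E\alpha^2\le2r\E\alpha$. Therefore $\E\alpha\le2r$ and $\E\alpha^2\le4r^2$. For fixed $h_k$, the map $X\mapsto(I-ah_kh_k^T)X(I-ah_kh_k^T)$ has its eigenvalues in $\{1,1-\alpha,(1-\alpha)^2\}$. Each of them is at least $-\alpha^2/4$. Taking expectations and using \eqref{eq:sector},
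\begin{equation}
a\tr R_k\le2r,\qquad -r^2\le\cT_k\le1-(1-r)\cL_k .
\label{eq:spec}
\end{equation}
Nothing so far requires $R_k$ to be invertible.

Now $R_k\succeq\lambda I$ gives $\cL_k\ge2a\lambda$, so $\cT_k\le q$. If $m\ge2$, then $a\lambda\le r$ and $q\ge1-2r(1-r)\ge r^2$. If $m=1$, then $\cT_k\ge0$. In both cases $\|\cT_k\|\le q$, and so $\|\Phi_{k,j}\|\le q^{k-j}$.

\emph{Step 3: a dissipation inequality.} Assume \eqref{eq:reg} and put
\[
\nu=\frac2{2-r},\qquad\mu=\frac{2-r}{2(1-r)},\qquad\omega=\frac r{2(1-r)} .
\]
Then $\cL_k\le\nu$, $\mu-\omega=1$, $\mu+\omega=1/(1-r)$, and $\mu\ge\nu$.

Fix $k$, drop it from the notation, and write $C=C_{k-1}$. By \eqref{eq:sector}, the operator $\cK=\cL^{-1}\cM$ is self-adjoint for $(\cdot,\cdot)$, with eigenvalues in $[0,r]$. Thus $(\cK C,rC-\cK C)\ge0$. Put
\[
A=C-I,\qquad B=(1-r)C-I,\qquad U=A-\cK C .
\]
Then $C_k=C-\cL U$, and the last inequality becomes $(A-U,U-B)\ge0$, that is,
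\[
(U,U)-(U,A+B)\le-(A,B).
\]
The value of $\nu$ is chosen so that $\nu(A+B)=2(C-\nu I)$. Also, $\cL\le\nu$ gives $\|\cL U\|_F^2\le2a\nu(U,U)$. With $y_k=\|C_k-\nu I\|_F$, we obtain
\begin{align*}
y_k^2-y_{k-1}^2&=\|\cL U\|_F^2-4a(U,C-\nu I)\\
&\le2a\nu\big[(U,U)-(U,A+B)\big]\\
&\le-2a\nu(A,B).
\end{align*}
Finally, $A=(C-\mu I)+\omega I$ and $B=(1-r)[(C-\mu I)-\omega I]$. Hence
\begin{align}
y_k^2\le y_{k-1}^2-2a\nu(1-r)\big[&|C_{k-1}-\mu I|_k^2\nonumber\\
&-\omega^2\tr R_k\big].
\label{eq:diss}
\end{align}

\emph{Step 4: an invariant ball.} Choose $C_0=\nu I$, so that $y_0=0$. Put
\[
d=(\mu-\nu)\sqrt m,\quad b=\omega\sqrt\kappa,\quad\eta=2a\lambda\nu(1-r).
\]
Since $2a\lambda\le\nu$, we have $\eta\le\nu^2(1-r)\le1$. By the triangle inequality,
\[
|C_{k-1}-\mu I|_k^2\ge\lambda\|C_{k-1}-\mu I\|_F^2\ge\lambda(y_{k-1}-d)_+^2 .
\]
So \eqref{eq:diss} gives $y_k^2\le f(y_{k-1})$, where
\[
f(y)=y^2-\eta(y-d)_+^2+\eta b^2 .
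\]
The function $f$ is nondecreasing on $[0,\infty)$, and $f(d+b)=(d+b)^2$. By induction, $y_k\le d+b$ for all $k$. Therefore
\[
\tr C_k\le\nu m+\sqrt m\,(d+b)=\mu m+\omega\sqrt{m\kappa}.
\]
With \eqref{eq:split}, this is \eqref{eq:main} for $\gamma=1$.

\emph{Step 5: time averages.} Summing \eqref{eq:diss} and using $y_0=0$ gives
\[
\sum_{k=1}^n|C_{k-1}-\mu I|_k^2\le\omega^2\sum_{k=1}^n\tr R_k .
\]
Moreover, $\tr X=(R_k^{-1},X)_k\le(\tr R_k^{-1})^{1/2}|X|_k$. The Cauchy--Schwarz inequality yields $\frac1n\sum_{k=0}^{n-1}\tr C_k\le\mu m+\omega\Lambda_n$, and \eqref{eq:avg} follows from \eqref{eq:split}.

Without \eqref{eq:reg}, we take $C_0=I$ and use \eqref{eq:trC} below with $N=1$. Its proof relies only on Steps 1 and 2. It gives $\tr C_k\le m+6\omega\sqrt{m\kappa}$, and hence \eqref{eq:main} for $\gamma=6$.
\end{proof}

The hypothesis of \cite[Theorem 1]{liu} is a special case of ours.

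\begin{corollary}
\label{cor:lmi}
Suppose that $R_k=R$ and that, for some $P\succ0$ and $\chi>0$ and for all $k$,
\begin{equation}
a\E[h_kh_k^TPh_kh_k^T]-PR-RP\preceq-\chi P .
\label{eq:lmi}
\end{equation}
Then $\chi\le2\lambda_{\min}(R)$, and \eqref{eq:H} holds for some $r<1$. In particular, Theorem~\ref{thm:main} applies.
\end{corollary}

\begin{proof}
Testing \eqref{eq:lmi} on an eigenvector of $R$ for $\lambda_{\min}(R)$ gives the first claim, so $R\succ0$. The operator $\cL^{-1}Y=a^{-1}\int_0^\infty e^{-tR}Ye^{-tR}dt$ preserves $\preceq$, and so does $\cK_k=\cL^{-1}\cM_k$. The largest eigenvalue of $\cK_k$ is $a/a_k^*$. We use the standard Perron--Frobenius comparison
\begin{equation}
P\succ0,\quad\cK_kP\preceq rP\quad\Longrightarrow\quad a/a_k^*\le r .
\label{eq:perron}
\end{equation}
To see it, scale a top eigenvector $X$ so that $-P\preceq X\preceq P$. Then $-r^nP\preceq(a/a_k^*)^nX\preceq r^nP$ for all $n$.

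Now \eqref{eq:lmi} gives $\cK_kP\preceq P-a\chi\cL^{-1}P$. Since $\cL^{-1}P\succ0$, the right side is $\preceq rP$ for some $r\in(0,1)$ that does not depend on $k$.
\end{proof}

\begin{remark}
\label{rem:compare}
The limiting bound in \cite{liu} is $a\sigma^2\tr(PR)/(\chi\lambda_{\min}(P))$. By Corollary~\ref{cor:lmi}, it is at least $a\sigma^2\kappa/2$ with $\kappa=\tr R/\lambda_{\min}(R)$. For $\gamma=1$, the limit of \eqref{eq:main} is at most $a\sigma^2\sqrt{m\kappa}/(2(1-r))$. The ratio of the former to the latter is at least $(1-r)\sqrt{\kappa/m}$. The corollary also shows that \eqref{eq:lmi} is infeasible for singular $R$. In that case Theorem~\ref{thm:main} applies on the range of $R$, while the remaining component of the error never changes.
\end{remark}

\begin{remark}
\label{rem:reg}
Condition \eqref{eq:reg} usually follows from \eqref{eq:H}. Since $r\le1/(2-r)$, it is enough that $a\lambda_{\max}(R_k)\le r$. By \eqref{eq:spec}, this holds if $\tr R_k\ge2\lambda_{\max}(R_k)$. It also holds if $\E(h_k^Tu)^4\ge2\lambda_{\max}(R_k)^2$ for a top unit eigenvector $u$ of $R_k$, as one sees by testing \eqref{eq:sector} on $uu^T$. All zero-mean Gaussian designs are therefore covered.
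\end{remark}

Next we allow every $R_k$ to be singular. Let $\Psi_{k,j}=(I-ah_kh_k^T)\cdots(I-ah_{j+1}h_{j+1}^T)$. LMS is \emph{exponentially mean-square stable} if there are $c$ and $\vartheta<1$ with $\E\|\Psi_{k,j}x\|^2\le c\,\vartheta^{k-j}\|x\|^2$ for all $x$ and all $k\ge j\ge0$.

\begin{thm}
\label{thm:pe}
Assume \eqref{eq:H}. Then LMS is exponentially mean-square stable if and only if, for some $N\ge1$ and $\lambda>0$,
\begin{equation}
\frac1N\sum_{j=k+1}^{k+N}R_j\succeq\lambda I\qquad\text{for all }k\ge0.
\label{eq:pe}
\end{equation}
Suppose that \eqref{eq:pe} holds and $\tr R_k\le\tau$ for all $k$. Put $\kappa=\tau/\lambda$ and
\[
\Gamma=1+a\tau\sqrt{2N(N-1)},\qquad\delta=\frac{4a(1-r)N\lambda}{3\Gamma^2}.
\]
Then $\delta\le1$ and
\begin{align}
\E\|\err_k\|^2\le{}&\sqrt m\,(1-\delta)^{\lfloor k/N\rfloor/2}\,\E\|\err_0\|^2\nonumber\\
&+\frac{a\sigma^2}2\Big[m+\frac{3\Gamma r}{1-r}\sqrt{m\kappa}\Big].
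\label{eq:pebound}
\end{align}
\end{thm}

\begin{proof}
\emph{One step.} Put $\cG=1-\cT_k$ and $\cH=1+\cT_k$. These operators commute and sum to $2$. By \eqref{eq:sector} and \eqref{eq:spec},
\[
(1-r)\cL_k\le\cG\le\cL_k\le4r,\qquad\cH\ge1-r^2 .
\]
Since $4r/(1+r)\le2$, it follows that
\begin{align*}
2a(1-r)|\cH X|_k^2&\le\langle X,\cG\cH^2X\rangle,\\
2a(1-r)|\cG X|_k^2&\le4r(1-r)\langle X,\cG^2X\rangle\\
&\le2\langle X,\cG^2\cH X\rangle .
\end{align*}
Now use $2|X|_k\le|\cH X|_k+|\cG X|_k$, the inequality $(\sqrt x+\sqrt{2y})^2\le3(x+y)$, and $\cG\cH^2+\cG^2\cH=2(1-\cT_k^2)$. The result is
\begin{equation}
\|X\|_F^2-\|\cT_kX\|_F^2\ge\tfrac43a(1-r)|X|_k^2 .
\label{eq:energy}
\end{equation}
By \eqref{eq:spec}, a finite $\tau$ always exists. From $0\le\cG\le\cL_k\le2a\tau$ we also get
\begin{equation}
\|\cT_kX-X\|_F^2\le4a^2\tau|X|_k^2,\quad|X|_k^2\le\tau\|X\|_F^2 .
\label{eq:incr}
\end{equation}

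\emph{One window.} Assume \eqref{eq:pe}. List $N$ consecutive times in any order as $k_1,\dots,k_N$. Given $X_0$, let $X_i=\cT_{k_i}X_{i-1}$ and $S=\sum_{i=1}^N|X_{i-1}|_{k_i}^2$. By \eqref{eq:incr} and the Cauchy--Schwarz inequality, $\|X_{i-1}-X_0\|_F^2\le4a^2\tau(i-1)S$. Hence
\[
|X_0|_{k_i}\le|X_{i-1}|_{k_i}+2a\tau\sqrt{(i-1)S}.
\]
Taking Euclidean norms over $i$ and using \eqref{eq:pe} gives $N\lambda\|X_0\|_F^2\le\Gamma^2S$. Summing \eqref{eq:energy} then yields
\begin{equation}
\|X_N\|_F^2\le(1-\delta)\|X_0\|_F^2 .
\label{eq:window}
\end{equation}
Thus $\delta\le1$ and $\|\Phi_{k,j}\|\le(1-\delta)^{\lfloor(k-j)/N\rfloor/2}$. Exponential stability follows from $\E\|\Psi_{k,j}x\|^2=\tr\Phi_{k,j}(xx^T)$.

\emph{The noise term.} Take $C_0=I$ in \eqref{eq:C}. Then $C_k-I=\cT_k(C_{k-1}-I)+\cM_kI$. Fix $k$, and define $Y_k=I$ and $Y_{j-1}=\cT_jY_j$. Self-adjointness, the Cauchy--Schwarz inequality for $\cM_j$, and \eqref{eq:sector} give
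\[
\tr C_k-m=\sum_{j=1}^k\langle Y_j,\cM_jI\rangle\le2ar\sqrt\tau\sum_{j=1}^k|Y_j|_j .
\]
Split $k,k-1,\dots,1$ into $p=\lfloor k/N\rfloor$ windows of length $N$ and a shorter remainder. Let $v_i=\|Y_{k-iN}\|_F$, so that $v_0=\sqrt m$. Applying \eqref{eq:energy} and the Cauchy--Schwarz inequality on each piece,
\[
\sum_{j=1}^k|Y_j|_j\le\sqrt{\frac{3N}{4a(1-r)}}\Big[v_p+\sum_{i<p}\sqrt{v_i^2-v_{i+1}^2}\Big].
\]
By \eqref{eq:window}, $\delta v_i^2\le v_i^2-v_{i+1}^2\le2v_i(v_i-v_{i+1})$. Therefore $(v_i^2-v_{i+1}^2)^{1/2}\le2(v_i-v_{i+1})/\sqrt\delta$, and the bracket is at most $2\sqrt{m/\delta}$. Substituting the value of $\delta$,
\begin{equation}
\tr C_k\le m+\frac{3\Gamma r}{1-r}\sqrt{m\kappa}.
\label{eq:trC}
\end{equation}
Together with \eqref{eq:split}, this proves \eqref{eq:pebound}.

\emph{Necessity.} Under exponential stability, there is an $N$ such that $\|\E\Psi_{k+N,k}x\|\le\frac12$ for all $k$ and all unit vectors $x$. By independence, $\E\Psi_{k+N,k}$ is the product of the matrices $I-aR_j$ with $k<j\le k+N$. Each has norm at most one, because $aR_j\preceq2I$. Telescoping the product gives
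\[
\tfrac12\le\sum_j\|aR_jx\|\le\Big(2aN\sum_jx^TR_jx\Big)^{1/2}.
\]
This is \eqref{eq:pe} with $\lambda=1/(8aN^2)$.
\end{proof}

We now determine the worst IID design with a given covariance and critical gain. This also shows that Theorem~\ref{thm:main} is sharp.

\begin{thm}
\label{thm:exact}
Let $(h_k,\epsilon_k)$ be IID, with $\E[h_kh_k^T]=R\succ0$, critical gain $a^*>a$, and $\E[\epsilon_k^2\mid h_k]=\sigma^2>0$. Put $r=a/a^*$, $r_0=a\tr R/2$, and
\begin{align*}
\beta&=\frac1{1-r}-\frac1{1-r_0},\\
\Omega&=\frac r{1-r}\big(\tr R\,\tr R^{-1}-m^2\big).
\end{align*}
Then $\Pi=\lim_{k\to\infty}\E\|\err_k\|^2$ exists, and
\begin{equation}
\Pi\le\frac{a\sigma^2}2\bigg[\frac m{1-r}+\frac{\sqrt{\beta^2m^2+\beta\Omega}-\beta m}2\bigg].
\label{eq:exact}
\end{equation}
Conversely, let $R\succ0$ and $0<a<a^*\le1/\tr R$ be given. Then some finitely supported design with covariance $R$ and critical gain $a^*$ attains equality in \eqref{eq:exact}.
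\end{thm}

\begin{proof}
\emph{Upper bound.} Let $\tau=\tr R$. Adjoints and operator inequalities now refer to $(X,Y)=\tr(RXY)$. Equality holds in \eqref{eq:rec}, and $\cT$ is a strict contraction by Step 2. So $\Sigma_k\to s(1-\cK)^{-1}I$, and
\[
\Pi=s\,\big(R^{-1},(1-\cK)^{-1}I\big).
\]
Let $\cK_\circ X=\frac a2(I,X)I$, which is $r_0$ times the orthogonal projection onto the span of $I$. Jensen's inequality gives
\[
(X,\cK X)=\tfrac a2\E(h^TXh)^2\ge\tfrac a2(I,X)^2,
\]
so $\cK_\circ\le\cK\le r$. Inversion reverses the order, and therefore $0\le\cZ\le\cD$ for
\begin{align*}
\cZ&=(1-\cK)^{-1}-(1-\cK_\circ)^{-1},\\
\cD&=(1-r)^{-1}-(1-\cK_\circ)^{-1}.
\end{align*}
The operator $\cD$ equals $\beta$ on the span of $I$ and $r/(1-r)$ on its orthogonal complement. Since $(I,I)=\tau$, $(R^{-1},I)=m$, and $(R^{-1},R^{-1})=\tr R^{-1}$, we find
\begin{gather*}
(I,\cD I)=\beta\tau,\qquad(R^{-1},\cD I)=\beta m,\\
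(R^{-1},\cD R^{-1})=(\beta m^2+\Omega)/\tau .
\end{gather*}
For $\zeta>0$, put $P_\pm=R^{-1}\pm\zeta I$. Then
\begin{align}
4\zeta(R^{-1},\cZ I)&=(P_+,\cZ P_+)-(P_-,\cZ P_-)\nonumber\\
&\le(P_+,\cD P_+).
\label{eq:polar}
\end{align}
Dividing by $4\zeta$ and taking the infimum over $\zeta$ gives
\[
(R^{-1},\cZ I)\le\tfrac12\Big(\beta m+\sqrt{\beta^2m^2+\beta\Omega}\Big).
\]
Adding $(R^{-1},(1-\cK_\circ)^{-1}I)=m/(1-r)-\beta m$ proves \eqref{eq:exact}.

\emph{A family of designs.} After a rotation, $R$ is diagonal. Let $U\succ0$ be diagonal, let $v>0$, and put $t_0=1/\lambda_{\max}(U)$. Let $t$ take the values $-t_0$ and $v/t_0$ with probabilities $v/(v+t_0^2)$ and $t_0^2/(v+t_0^2)$. Then $t$ has mean zero and variance $v$. Let $\xi$ be uniform on $\{-1,1\}^m$ and independent of $t$, and set
\begin{equation}
h=R^{1/2}(I+tU)^{1/2}\xi .
\label{eq:design}
\end{equation}
We have $\E[hh^T\mid t]=R(I+tU)$, so the covariance is $R$. For diagonal $X$, we have $h^TXh=(I,X)+t(U,X)$, and hence
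\begin{equation}
\cK X=\cK_\circ X+\frac{av}2(U,X)\,U .
\label{eq:Kdiag}
\end{equation}

\emph{Attainment.} The assumption $a^*\le1/\tau$ means $r\ge2r_0$, so $\beta>0$. The infimum above is attained at the value $\zeta$ given by
\[
\zeta^2=\frac{(R^{-1},\cD R^{-1})}{(I,\cD I)}\ge\frac{m^2}{\tau^2},
\]
and for this value $(P_+,\cD P_-)=0$. Choose
\[
U=(r-\cK_\circ)P_+=rR^{-1}+\big[r\zeta-r_0(\zeta+m/\tau)\big]I .
\]
The bracket is at least $(r-2r_0)\zeta\ge0$, so $U\succ0$. Choose $v=2/(a(U,P_+))$.

By \eqref{eq:Kdiag}, $\cK P_+=rP_+$. Since $P_+\succ0$, \eqref{eq:perron} shows that $r$ is the largest eigenvalue of $\cK$. The critical gain of the design is thus $a/r=a^*$, and $\cZ P_+=\cD P_+$.

Next let $W=(1-\cK_\circ)^{-1}P_-$, which is diagonal. Because $(r-\cK_\circ)(1-\cK_\circ)^{-1}=(1-r)\cD$,
\[
(U,W)=(1-r)(P_+,\cD P_-)=0 .
\]
So $(1-\cK)W=P_-$ by \eqref{eq:Kdiag}, which means $\cZ P_-=0$. Equality therefore holds in \eqref{eq:polar}, and hence in \eqref{eq:exact}.
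\end{proof}

\begin{remark}
\label{rem:sharp}
Fix $R$ and $r$, and let $a\to0$ with $a^*=a/r$. The extremal designs satisfy \eqref{eq:reg}, and $\beta\to r/(1-r)$. Hence
\[
\frac\Pi{a\sigma^2}\to\frac{(2-r)m+r\sqrt{\tr R\,\tr R^{-1}}}{4(1-r)} .
\]
The noise term in \eqref{eq:avg} therefore cannot be reduced by any constant factor, for any $R$ and any $r$. Taking $R=\operatorname{diag}(\lambda,\dots,\lambda,\tau-(m-1)\lambda)$ gives $\tr R\,\tr R^{-1}\ge(m-1)\kappa$. So for $m\ge2$ the noise term in \eqref{eq:main} with $\gamma=1$ is optimal up to the factor $\sqrt{m/(m-1)}$. In this sense, arbitrary time variation is asymptotically no worse than the worst fixed distribution.
\end{remark}

\begin{remark}
Hypothesis \eqref{eq:H} cannot be relaxed to $r=1$. In the IID setting of Theorem~\ref{thm:exact}, let $a\ge a^*$ and $\err_0=0$. Then $\Sigma_k$ is increasing. If it were bounded, its limit $\Sigma\succ0$ would satisfy $\cK\Sigma=\Sigma-sI$, and \eqref{eq:perron} would give $a<a^*$.
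\end{remark}

\begin{remark}
Theorem~\ref{thm:main} extends to tracking. Let $z_k=h_k^T\theta_{k-1}^*+\epsilon_k$ and $\theta_k^*=\theta_{k-1}^*+w_k$. Assume that $\{w_k\}$ is independent of the design vectors and that $\E\|w_k\|^2\le w^2$. The error $\hat\theta_k-\theta_k^*$ acquires the extra term $-\sum_{j\le k}\Psi_{k,j}w_j$, and Step 2 gives $\E\|\Psi_{k,j}w_j\|^2\le\sqrt m\,q^{k-j}w^2$. By Minkowski's inequality, the root-mean-square error increases by at most $m^{1/4}w/(a\lambda(1-r))$.
\end{remark}

The change of method relative to \cite{liu} is that our Lyapunov function $\|C-\nu I\|_F^2$ is quadratic in the second-moment matrix, whereas $\tr(PC)$ is linear in it. Several ingredients are borrowed. The self-adjoint form of the recursion and the bound $a^*\le2/\tr R$ appear in \cite{defossez}, together with a contraction estimate like Step 2. That stable symmetric systems stay stable under switching is classical \cite{lin}. Step 3 treats the fourth-order moment as a sector-bounded uncertainty, in the manner of the S-procedure \cite{boyd}. The window estimate follows the usual persistent excitation argument \cite{sondhi}, and \eqref{eq:polar} is a variant of Buzano's inequality \cite{buzano}.

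\section{Numerical examples}
\label{sec:examples}

The values below come from closed-form expressions or are quoted from \cite{liu}; no simulation is involved.

\begin{example}
We first show that \eqref{eq:H} is much weaker than \eqref{eq:lmi}, even for a constant covariance. Let $m\ge2$. At times $k\equiv j\pmod m$, use the design \eqref{eq:design} with $R=I$, $v=m$, and $U=e_je_j^T+I/\sqrt m$.

On diagonal matrices, \eqref{eq:Kdiag} is a matrix with positive entries. Its Perron eigenvalue is at most $\frac{am}2(1+\|U\|_F^2)\le\frac52am$. By \eqref{eq:perron}, $a_k^*\ge2/(5m)$. Theorem~\ref{thm:main} thus covers every $a<2/(5m)$, with limiting bound $a\sigma^2m/(2(1-r))$ for $r=5am/2$.

On the other hand, the coordinates of this design satisfy $\E[h_i^2h_j^2]=1+mU_{ii}U_{jj}\ge\sqrt m$ for all $i$. The $(j,j)$ entry of \eqref{eq:lmi} then requires $a\sqrt m\tr P<2P_{jj}$. Summing over $j$ gives $a<2m^{-3/2}$. The admissible range has grown by a factor of at least $\sqrt m/5$.
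\end{example}

\begin{example}
Let $R=\operatorname{diag}(1,10^{-4})$, $a^*=1/2$, and $a=1/4$, and measure errors in units of $a\sigma^2/2$. The limiting bound in \cite{liu} is at least $10001$. Theorem~\ref{thm:main} gives $73.7$, even if the distribution changes at every step. Theorem~\ref{thm:exact} gives $49.4$ for IID designs, and one such design attains this value.
\end{example}

\begin{example}
Examples 1A--1C of \cite{liu} are two-dimensional, with Gaussian fourth-order moments and $\sigma=0.1$. Let $\lambda_i$ be the eigenvalues of $R$ and $\varphi(a)=\frac12\sum_ia\lambda_i/(1-a\lambda_i)$. For such designs, $a^*$ is the smallest positive root of $\varphi=1$, and $\Pi=s\sum_i(1-a\lambda_i)^{-1}/(1-\varphi(a))$; see \cite{feuer}. Table~\ref{tab:gauss} uses the gains chosen in \cite{liu}. Our bound is exact in case 1A and improves the reported bounds in the other two cases.
\end{example}

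\begin{table}[htbp]
\centering
\caption{Bounds on the steady-state error for the examples of \cite{liu}.}
\label{tab:gauss}
\begin{tabular}{lccc}
\hline
 & 1A & 1B & 1C\\
\hline
Eigenvalues of $R$ & $1,\,1$ & $1,\,4$ & $0.5,\,1.5$\\
Gain $a$ & 0.4999 & 0.1537 & 0.3999\\
Critical gain $a^*$ & 0.5000 & 0.1610 & 0.4226\\
\cite[Corollary 2]{liu} & 25.0 & 1.01 & 10.66\\
\cite[Theorem 1]{liu} & 25.0 & 0.049 & 0.11\\
Theorem~\ref{thm:exact} & 25.0 & 0.038 & 0.080\\
Exact value $\Pi$ & 25.0 & 0.026 & 0.060\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and future work}
\label{sec:conclusion}

For independent design vectors, Theorems~\ref{thm:main} and \ref{thm:pe} show that a uniform margin below the individual critical gains, together with persistent excitation, keeps the LMS error bounded under any change of distribution. Theorem~\ref{thm:exact} shows that the resulting square-root dependence on the condition number is the true worst case. The condition-free bound of \cite{jain}, which is better where it applies, therefore cannot extend to the whole stable range. Our bounds need only the covariances and the critical gains. For a fully specified IID design, the exact formulas in \cite{naffouri,defossez} remain more precise.

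We do not claim that the constant $\gamma=6$ or the window factor $\Gamma$ is optimal. It is open whether $\gamma=1$ holds without \eqref{eq:reg}, and what the exact worst case is when $1/\tr R<a^*<2/\tr R$. Design vectors that are dependent in time, such as those of a tapped delay line, fall outside our analysis.

\begin{thebibliography}{99}
\bibitem{widrow} B. Widrow and S. D. Stearns, \emph{Adaptive Signal Processing}. Prentice-Hall, 1985.
\bibitem{feuer} A. Feuer and E. Weinstein, ``Convergence analysis of LMS filters with uncorrelated Gaussian data,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol. 33, no. 1, 1985.
\bibitem{naffouri} T. Y. Al-Naffouri and A. H. Sayed, ``Transient analysis of data-normalized adaptive filters,'' \emph{IEEE Trans. Signal Process.}, vol. 51, no. 3, 2003.
\bibitem{defossez} A. D\'efossez and F. Bach, ``Constant step size least-mean-square: Bias-variance trade-offs and optimal sampling distributions,'' arXiv:1412.0156, 2014.
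\bibitem{jain} P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, V. K. Pillutla, and A. Sidford, ``A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares),'' in \emph{Proc. FSTTCS}, 2017.
\bibitem{derezinski} M. Derezi\'nski and X. Dong, ``How AI settled the complexity of the oldest SGD algorithm,'' arXiv:2606.29593, 2026.
\bibitem{schliserman} M. Schliserman and T. Koren, ``Near-optimal last-iterate convergence of SGD in the smooth interpolation regime,'' arXiv:2610.25469, 2026.
\bibitem{shlezinger} N. Shlezinger and K. Todros, ``Performance analysis of LMS filters with non-Gaussian cyclostationary signals,'' arXiv:1708.00635, 2017.
\bibitem{guo} L. Guo, L. Ljung, and G.-J. Wang, ``Necessary and sufficient conditions for stability of LMS,'' \emph{IEEE Trans. Autom. Control}, vol. 42, no. 6, 1997.
\bibitem{durmus} A. Durmus, E. Moulines, A. Naumov, S. Samsonov, and H.-T. Wai, ``On the stability of random matrix product with Markovian noise: Application to linear stochastic approximation and TD learning,'' in \emph{Proc. COLT}, 2021.
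\bibitem{liu} C. Liu and A. D. Clark, ``Error bounds of constant gain least-mean-squares algorithms,'' arXiv preprint, Jan. 2024.
\bibitem{lin} H. Lin and P. J. Antsaklis, ``Stability and stabilizability of switched linear systems: A survey of recent results,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 2, 2009.
\bibitem{boyd} S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.
\bibitem{sondhi} M. M. Sondhi and D. Mitra, ``New results on the performance of a well-known class of adaptive filters,'' \emph{Proc. IEEE}, vol. 64, no. 11, 1976.
\bibitem{buzano} M. L. Buzano, ``Generalizzazione della diseguaglianza di Cauchy--Schwarz,'' \emph{Rend. Sem. Mat. Univ. Politec. Torino}, vol. 31, 1974.
\end{thebibliography}
\end{document}
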